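# Exact order barriers for finite volume schemes discovered by Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Garnier, Viquerat and Hachem trained Graph Neural Networks (GNNs) on cell volumes, face areas and centroid distances. They reported first- and second-order finite volume schemes for the heat equation, and proposed larger receptive fields as a route to higher order. We determine where this route ends. On regular triangular meshes, the best order of convergence of such a network, over all depths, widths and weights, is exactly $2+1/q$ in $L^q$ for $2\le q\le\infty$. If the network is differentiable, it is exactly $2$ in every $L^q$. Second order is therefore a barrier in the maximum norm, and nonsmoothness gains exactly half an order in $L^2$. We then show that the obstruction is the inability of a message to tell left from right. With this distinction restored, and for every order $r$, a convex loss on finitely many one- and two-cell graphs trains an explicit conservative scheme of bounded depth, without reference solutions. A loss $\varepsilon$ gives an error $\mathcal O(\varepsilon+h^r)$ on every regular mesh of size $h$, uniformly in time.

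## 1 Introduction

**Networks as a search space for schemes.** A message passing layer and a finite volume (FV) step both exchange information across the faces of a mesh. Garnier, Viquerat and Hachem [1] used this resemblance to search for numerical methods. Their network recovers the two-point flux scheme from graphs with two cells. With a residual loss and a receptive field of two hops, it produces rules that they report to be of second order. Two questions follow:

- Which orders of accuracy does this search space contain, once depth is no longer limited?
- Can training on two cells certify a *high-order* scheme, over a whole rollout and on unseen meshes?

**Why depth might be expected to suffice.** A wide classical stencil can fit polynomials of high degree. A triangle is also determined by its side lengths, which the network receives. It may thus seem that a deep network knows the mesh and can imitate any scheme on it.

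**What a sum forgets.** A message that enters a triangle can leave through the face on its left or the face on its right. Sum aggregation treats these exits alike, so the network may not know which way round two cells are glued. We measure exactly how much accuracy this costs. The answer resembles Godunov's theorem [2]: there is an order barrier, and some nonsmooth rules do better than every smooth one.

**Contributions and outline.**

> 1. We find the exact optimal order of message passing with the inputs of [1] (Theorem 4.1). The impossibility statements hold for all weights, hence for all losses and training sets.
> 2. We prove that the nonsmooth exponent is attained, by a network that uses the temperature itself to find out how cells are glued.
> 3. We prove that an oriented network learns schemes of every order from two-cell graphs, with a rollout bound independent of the number of steps (Theorem 5.1).

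| Network class | Optimal order in $L^2$ | Optimal order in $L^\infty$ |
|---|---|---|
| Unoriented and differentiable | $2$ | $2$ |
| Unoriented | $5/2$ | $2$ |
| Oriented | $\infty$ | $\infty$ |

Sections 2 and 3 fix the setting. Section 4 presents the barriers and Section 5 removes them. The proofs are in the appendices.

## 2 Numerical framework

### 2.1 The heat equation

We scale the diffusivity to one and consider
$$\partial_tT=\Delta T+S(x),\qquad T(0)=T_0 .$$
The domain $\Omega$ is a flat two-dimensional torus. Where stated, it may also be the unit square with $T=0$ on the boundary. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the product and norm of $L^2(\Omega)$, and $\|\cdot\|_q$ for the $L^q$ norm. A cell or face as subscript denotes the $L^2$ norm on that set.

### 2.2 Finite volume meshes

A conforming triangulation is *$(h,\sigma)$-regular* if each cell has diameter at most $h$ and contains a disc of radius $h/\sigma$. A cell $P$ has area $V_P$. A face $f$ between cells $P$ and $N$ has length $A_f$, midpoint $m_f$, unit tangent $\tau$ and unit normal $n$ pointing to $N$. The distance between the two centroids is $\delta_f$.

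The operator $\Pi$ replaces a function by its cell averages, and $\nabla_h$ is the cellwise gradient. The jump across $f$ is $[w]=w_P-w_N$, with $w_N=0$ on the boundary. Throughout, $h$ is small, and $\lesssim$ hides constants independent of $h$ and of the mesh.

## 3 Graph neural networks

### 3.1 Message passing GNN

We place states on *ports*, which are pairs $(P,f)$ of a cell and one of its faces.

**Definition 3.1 (Network).** Given cell temperatures $u$, the initial state is
$$z_{P,f}=(u_P,(\Pi S)_P,V_P,A_f,\delta_f).$$
Layer $l$ computes
$$z_{P,f}\leftarrow\Phi_l\big(z_{P,f},\,z_{N,f},\,z_{P,f'},\,z_{P,f''}\big),$$
where $f,f',f''$ are the faces of $P$ in counterclockwise order. On a boundary face, $\delta_f$ and $z_{N,f}$ are zero. The output at $P$ is a symmetric function of its three final states.

The network is *unoriented* if every $\Phi_l$ is symmetric in its last two arguments. An *oriented* network has no such restriction. The network is *differentiable* if its layers and readout are differentiable functions of the states.

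Depth and width are arbitrary, and the functions need not be continuous.

The message passing blocks of [1] are unoriented: one layer computes the messages and the next one sums them. With gated GELU units they are also differentiable. An autoregressive rollout is simply a deeper network.

Conversely, graph net blocks with edge states and unrestricted functions simulate every unoriented layer. Each directed edge stores its two port states, and each node stores an injective encoding of the multiset of its port states.

### 3.2 Order of accuracy

**Definition 3.2 (Optimal order).** Take $S=0$. A class of networks *achieves order $p$ in $L^q$* if, for every torus and every $\sigma$, there are networks $\mathcal M_h$ in the class and constants $C,k$ such that
$$\|\mathcal M_h(\Pi T_0)-\Pi T(1)\|_q\le Ch^p\|T_0\|_{C^k}\tag{1}$$
for all small $h$, all $(h,\sigma)$-regular meshes and all smooth $T_0$. The *optimal order* is the supremum of these $p$.

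The network may be redesigned for each $h$. As in classical error estimates, the bound scales with the amplitude of the data.

## 4 Unoriented GNNs meet an exact order barrier

### 4.1 Theoretical results

> **Theorem 4.1 (Exact barriers).**
>
> (i) For $1\le q\le\infty$, the optimal order of differentiable unoriented networks in $L^q$ is $2$.
>
> (ii) For $2\le q\le\infty$, the optimal order of all unoriented networks in $L^q$ is $2+1/q$.

Appendix A proves that these orders cannot be exceeded. Appendix B proves that every smaller order is achieved.

### 4.2 Two meshes that defeat depth

The distance $\delta_f$ usually reveals how two triangles are glued. It fails to do so when one of them is isosceles with base $f$. Both of our examples exploit this, using the standard refinement that joins the centroid of a triangle to its vertices. All their angles exceed $18^\circ$.

**The diamond mesh.** Tile $\mathbb R^2/\mathbb Z^2$ with squares of side $\ell$ centred on $\ell\mathbb Z^2$. In each square, join the midpoints of the sides, obtaining a diamond and four corner cells. Cut the diamond along its diagonals and refine each of its four triangles at the centroid.

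For suitable data, a whole row of diamonds receives identical messages through all four sides. Inside them, no network can distinguish $x$ from $y$, although the heat flow does.

**The refined equilateral mesh.** Tile $\mathbb R^2/(\mathbb Z\times\sqrt3\,\mathbb Z)$ with equilateral triangles of side $\ell$, each having one horizontal side. Refine each at the centroid.

This mesh carries a large space of patterns on which every linearised network acts as a single scalar. Smooth waves have a component of size $\ell^2$ in that space. One scalar cannot match the decay rates of two different waves.

**Remark 4.2.** The maximum norm barrier also holds on the square with Dirichlet conditions, and for the 2-hop layers of [1] with features collected along connecting paths. See Remark A.2.

### 4.3 Reaching the barriers

The mean of a function on a face is unchanged when the face is reversed. The Crouzeix–Raviart method [3] couples cells only through such means, so it is an unoriented network. It has order two.

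To go further, cells must also compare slopes along their common face, and must first agree on a direction. The temperature supplies one: the direction in which it increases. We apply this test to three functions derived from $T$, and match slopes wherever it succeeds.

On the remaining faces, the neglected flux is proportional to $\partial_\tau\partial_nT$. We show that this quantity is small, except on a set that behaves like a strip of width $h$. Such a strip accounts for the exponent $1/q$.

## 5 Oriented GNNs learn every order from two cells

In this section $\Omega$ is a torus or the square. Fix $\sigma$ and orders $r,s\ge1$ in space and time.

### 5.1 Training dataset

A training graph consists of a face and its two cells, or of a boundary face and its single cell. For piecewise polynomials $w,v$ of degree at most $r$ and a smooth $U$, put
$$|w|_f^2=\|\nabla_hw\|^2_{P\cup N}+A_f^{-1}\|[w]\|_f^2,\qquad
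b_f(U;v)=\frac13\int_{P\cup N}\nabla U\cdot\nabla_hv-\int_f\partial_nU\,[v].$$
Both expressions are invariant under similarities. The form $b_f$ is one face's share of the weak equation, since
$$\sum_fb_f(U;v)=-(\Delta U,v).\tag{2}$$

The learned edge function is a gated layer,
$$a_\theta^f(w;v)=\sum_{i,j,l}\theta_{ijl}\,g_i\,w_j\,v_l .$$
The features $g_i$ are $1$ and the cotangents of the cell angles. The numbers $w_j,v_l$ are coordinates in a fixed barycentric basis, taken modulo constants on $P\cup N$ for interior faces. Boundary faces have their own weights.

There are two kinds of samples, in which every function has unit seminorm:

- $\mathcal D_1$ contains triples $(f,\phi,v)$. Here $\phi$ is a single polynomial of degree at most $r$, which vanishes on $f$ if $f$ is a boundary face.
- $\mathcal D_2$ contains pairs $(f,w)$.

The loss is convex and uses no solver output:
$$\mathcal L(\theta)=\max_{\mathcal D_1}\big|a^f_\theta(\phi;v)-b_f(\phi;v)\big|
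+\max_{\mathcal D_2}\big(\tfrac16-a^f_\theta(w;w)\big)_+ +(|\theta|-\Theta)_+ .$$

### 5.2 Architecture

On a mesh, define the operator $\mathcal K_\theta$ on piecewise polynomials by
$$(\mathcal K_\theta w,v)=\sum_fa_\theta^f(w;v),$$
averaging over the two choices of first cell at each interior face.

Two fixed local operators surround this learned one. The encoder $R$ reconstructs polynomials from cell averages. The decoder uses a positive definite operator $B$ that inverts $R^*R$ exactly on polynomial data. Both are constructed in Lemma C.1. Set
$$\mathcal E(u)=u+\Delta t\,\big(\Pi S-BR^*\mathcal K_\theta Ru\big),$$
$$u^{n+1}=\sum_{j=0}^s\mu_j\,\mathcal E^{\circ j}(u^n),\qquad
\mu_j=\frac1{j!}\sum_{i=0}^{s-j}\frac{(-1)^i}{i!}.\tag{3}$$
These are the linear Runge–Kutta weights of [4]. The scheme keeps one unknown per cell and solves no global system.

### 5.3 Results

> **Theorem 5.1 (Out-of-distribution generalisation at every order).** There are finite sets $\mathcal D_1,\mathcal D_2$ and constants $\Theta,c,C>0$ such that $\min\mathcal L=0$ and the following holds.
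>
> Let $\mathcal L(\theta)\le\varepsilon\le1/12$, $h\le c$ and $\Delta t\le ch^2$. On every $(h,\sigma)$-regular mesh, the step (3) is locally conservative and is an oriented network of depth at most $C$. If $u^0=\Pi T_0$, then
> $$\sup_{n\ge0}\|u^n-\Pi T(n\Delta t)\|\le C\,(\varepsilon+h^r+\Delta t^s)\max_{j\le s+1}\sup_{t\ge0}\|\partial_t^jT(t)\|_{C^{r+3}} .$$

The dataset does not depend on $h$, $\Delta t$ or $\varepsilon$. The bound stated in [1] is $\mathcal O(\varepsilon/\Delta t)$, for one step and relative to the two-point scheme. Here the comparison is with the exact solution, over the entire rollout.

Take $\varepsilon=0$ and $s\ge r/2$. Since $\|e\|_\infty\lesssim h^{-1}\|e\|$ for piecewise constants, oriented networks achieve every order in every $L^q$.

## 6 Related Work

**Expressivity of geometric message passing.** Message passing is limited by colour refinement [5, 6]. Networks with invariant features cannot separate all geometric graphs [7, 8, 9]. Port numberings [10] and gauge equivariance [11] are known ways to add directional information. These works concern separation, expressivity or combinatorial problems, and do not determine convergence orders under mesh refinement. Approximation limits of polynomial graph filters on periodic lattices are studied in [12]. Our barriers cover nonlinear networks and are matched on all regular triangulations. The patterns in Proposition A.3 are flat-band states of the kind found by Sutherland [13].

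**Learned discretisations and extrapolation.** Polynomial consistency has been imposed on learned stencils [14] and used as a self-supervised loss [15]. Finite training sets that force extrapolation of graph algorithms appear in [16, 17]. The closest result to Theorem 5.1 is that of Shaffer et al. [18], who learn an edge flux for steady problems. They bound the error by a first-order term plus the flux error, times a stability constant that may depend on $h$. The rollout bound of [19] is conditional on a bounded trajectory and a Lipschitz estimate.

**Classical tools.** Lemma B.2 uses the usual weighted norm and parabolic arguments [20, 21]. Appendix B ends with Lepskii's selection rule [22]. Appendix C uses $k$-exact reconstruction [23] and the interior penalty form [24]. Li, Ming, Sun and Yang [25] combined patch reconstruction with that form for elliptic problems. In time-dependent problems this combination has a nondiagonal mass matrix, which $B$ allows us to avoid inverting. The operator $B$ is a symmetrised Schulz iterate with a positive correction, related in purpose to approximate spline duals [26].

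## 7 Conclusion

With the inputs of [1], additional layers cannot yield a third-order scheme valid on all regular triangulations, in either $L^2$ or $L^\infty$. Distinguishing left from right removes the limit, and two-cell training then suffices for every order.

The barriers are worst-case statements over meshes. They do not apply to networks that receive relative position vectors. The nonsmooth network in Theorem 4.1 grows as $h\to0$, and it remains open whether a step of bounded depth can approach order $5/2$. The nonsmooth exponent for $q<2$, which is at most $2+1/q$, and the exponents for tetrahedra are also open.

## A The barriers cannot be exceeded

**Proof sketch**

1. On the diamond mesh, the states acquire a symmetry that the solution does not have.
2. On the refined equilateral mesh, a linearised network lies in an algebra with two generators, and we exhibit a common eigenspace.

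Here $1/\ell$ is a large integer. Both meshes are $(\ell,\sigma)$-regular for an absolute $\sigma$.

### A.1 Arbitrary networks

**Proposition A.1.** There are a smooth $T_0$ and $c>0$ such that, on every sufficiently fine diamond mesh, every unoriented network satisfies
$$\|\mathcal M(\Pi T_0)-\Pi T(1)\|_q\ge c\,\ell^{2+1/q},\qquad 1\le q\le\infty .$$

*Proof.* Let $G$ be the one-dimensional periodic heat kernel at time $1$. The function $G''$ is even, analytic and not identically zero. We can therefore choose an even smooth $T_0(y)$ that vanishes for $|y|\le1/4$ and has $\int G''T_0\ne0$. Then $T(1)=\varphi(y)$ is even and $\varphi''(0)\neq0$.

Fix a diamond $D$ centred on the line $y=0$. The reflections in its two diagonals preserve the whole input, so they preserve the states at every layer. They act transitively on the sides of $D$. Hence the four outside ports facing $D$ always carry the same state.

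We claim that the states inside $D$ are invariant under all eight symmetries of $D$. This holds initially, because the geometry is symmetric and the temperature vanishes on $D$. An update inside $D$ uses only states in $D$ and the four equal outside states, and is insensitive to orientation. The claim follows by induction.

Put the origin at the centre of $D$. Let $X$ be the cell with vertices $(0,0)$, $(\ell/2,0)$, $(\ell/6,\ell/6)$, and let $Y$ be its mirror image in the line $x=y$. The network gives the same output on $X$ and $Y$.

The average of $y^2$ on a triangle with vertex ordinates $y_i$ is $\frac16\sum_{i\le j}y_iy_j$. It equals $\ell^2/216$ on $X$ and $13\ell^2/216$ on $Y$. Thus
$$(\Pi\varphi)_Y-(\Pi\varphi)_X=\tfrac1{36}\varphi''(0)\,\ell^2+\mathcal O(\ell^4).$$
The error is at least a constant times $\ell^2$ on one of these cells. Each has area $\ell^2/24$, and there are $1/\ell$ such diamonds. ∎

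**Remark A.2.** On the Dirichlet square centred at the origin, take $1/\ell$ odd. Choose a compactly supported $T_0$ that is even in $x$ and in $y$, vanishes near the origin, and has $(\partial_y^2-\partial_x^2)T(1)\ne0$ at the origin. This is possible because that functional of $T_0$ has a continuous even kernel and does not vanish on $\cos\pi x\cos3\pi y$. The same argument on the central diamond gives a maximum error of at least $c\ell^2$.

The induction also covers 2-hop layers with features taken along paths. Within two hops, a cell of $D$ reaches the outside through one side only, and the views through the four sides are mirror images.

### A.2 Differentiable networks

**Proposition A.3.** If differentiable unoriented networks satisfy (1) with $q=1$ on the refined equilateral meshes, then $p\le2$.

*Proof.* Each cell has one long face and two short faces. Let $\mathsf X$ exchange cell values across long faces. Let $\mathsf A$ average over the three cells of each equilateral triangle. Both operators are self-adjoint. Let $\mathfrak A$ be the algebra with identity that they generate.

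*Linearisation.* At $u=0$, the state of a port depends only on whether its face is long or short. We claim that the derivatives of the states in a direction $u$ have the form
$$(F_1u)_P\ \text{ at the long port of }P,\qquad (F_2u)_P+(F_3u)_Q\ \text{ at the short port of }P\text{ facing }Q,$$
where the components of $F_1,F_2,F_3$ lie in $\mathfrak A$. This is true initially.

Let $Q'$ be the third cell of the equilateral triangle. At a long port, symmetry of $\Phi_l$ gives the two short ports equal coefficients, and the neighbour contributes $(\mathsf XF_1u)_P$. At a short port, the same symmetry makes the coefficients independent of which side the long port is on. In both cases, the identity
$$v_Q+v_{Q'}=(3\mathsf Av-v)_P$$
restores the claimed form. The same identity handles the readout. So $L=D\mathcal M_h(0)$ lies in $\mathfrak A$.

*A common eigenspace.* It follows that there is a scalar $\mu$ such that
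$$\int (Lu)\,z=\mu\int uz\quad\text{for all $u$, whenever }\mathsf Xz=z\text{ and }\mathsf Az=0.\tag{4}$$

Six long faces leave each vertex $v$ of the equilateral lattice, at angles $j\pi/3$. Let $z_v$ equal $(-1)^j$ on the two cells adjacent to the $j$th face, and zero elsewhere. Then $\mathsf Xz_v=z_v$ and $\mathsf Az_v=0$.

For $\kappa\in\{2\pi,4\pi\}$, put $z=\sum_ve^{-i\kappa x_v}z_v$. Each cell receives contributions from the two ends of its long face, with opposite signs. Hence $\|z\|_\infty\lesssim\ell$.

Use a complex coordinate $\zeta$ centred at $v$. Rotation by $\pi/3$ changes the sign of $z_v$. Among the monomials $\zeta^a\bar\zeta^b$ of degree at most three, only $\zeta^3$ and $\bar\zeta^3$ can therefore have a nonzero integral against $z_v$. On its support, $z_v$ has the sign of $\operatorname{Re}\zeta^3$, so $\int z_v\operatorname{Re}\zeta^3=c_0\ell^5$ with an absolute $c_0>0$. Taylor's formula gives
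$$\int e^{i\kappa x}z_v=e^{i\kappa x_v}\Big(\frac{(i\kappa)^3}{24}c_0\ell^5+\mathcal O(\ell^6)\Big).$$
There are $2\ell^{-2}$ vertices, so $|\int e^{i\kappa x}z|\gtrsim\ell^3$.

*Conclusion.* Estimate (1) forces $\mathcal M_h(0)=0$. Apply it to small multiples of $\cos\kappa x$ and $\sin\kappa x$, divide by the amplitude, and pass to the limit. Pairing with $z$ and using (4) gives
$$\ell^p\gtrsim\|(L-e^{-\kappa^2})\Pi e^{i\kappa x}\|_1\gtrsim|\mu-e^{-\kappa^2}|\,\ell^2 .$$
The scalar $\mu$ is the same for both values of $\kappa$. For one of them, $|\mu-e^{-\kappa^2}|\ge\frac12(e^{-4\pi^2}-e^{-16\pi^2})$. Hence $p\le2$. ∎

## B The barriers are reached

**Proof sketch**

1. We give a criterion for a rule to be an unoriented network.
2. We prove that the Crouzeix–Raviart flow has order two in the maximum norm.
3. We use this flow to orient faces, and bound the effect of the faces left unoriented.

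### B.1 Rules that unoriented networks can compute

Fix $\Omega,h,\sigma$, and consider the disjoint union of any two inputs. Two ports are *equivalent* if they have equal states in every unoriented network. A *matching* is an isometry $g:P\to P'$ between cells that sends each port to an equivalent port. A piecewise polynomial $w$ is a *class function* if $w|_{P'}\circ g=w|_P$ for every matching.

If $(P,f)$ and $(P',f')$ are equivalent, so are the ports facing them, and so are the other two ports in some order. Equivalent ports have equal lengths. There is thus a matching $P\to P'$ sending $f$ to $f'$, and likewise one between the neighbours.

**Lemma B.1.** A rule for computing cell values is an unoriented network if its output is a class function on every union of two inputs.

*Proof.* Let $n_h$ bound the number of cells of a mesh. Use layers that concatenate their arguments after sorting the last two. Their states determine those of any unoriented network of the same depth.

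Each layer refines the partition of the at most $6n_h$ ports. Once a layer leaves the partition unchanged, so do all later ones. After $6n_h$ layers, equal states therefore imply equivalence. The output of the rule is then a function of the multiset of final states, and we take that function as the readout. ∎

### B.2 Galerkin estimates

Let $W$ be a space of piecewise polynomials of degree at most two. Assume that it contains the continuous piecewise linears and that its jumps have zero mean on each face. Write $\mathsf P$ for the $L^2$ projection onto $W$. Set
$$a(w,v)=(\nabla_hw,\nabla_hv)+(w,v),\qquad \|w\|_a^2=a(w,w),$$
and let $\mathcal A$ represent $a$ on $W$. Define
$$\mathcal GU=\mathcal A^{-1}\mathsf P(1-\Delta)U,\qquad H_t=e^{t(1-\mathcal A)}\mathsf P .$$

For $v\in W+H^1$, the consistency error is
$$\mathcal N(U,v)=a(U,v)-((1-\Delta)U,v)=\sum_f\int_f\partial_nU\,[v].$$
Subtracting face means and using the trace and Poincaré inequalities gives
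$$|\mathcal N(U,v)|\lesssim h\sum_P\|\nabla^2U\|_P\|\nabla v\|_P,\qquad \sum_fh^{-1}\|[v]\|_f^2\lesssim\|\nabla_hv\|^2.\tag{5}$$

For $\rho=\mathcal GU-U$ we have
$$h^{-1}\|\rho\|\lesssim\|\rho\|_a\lesssim\inf_{v\in W}\|U-v\|_a+\sup_{v\in W}\frac{|\mathcal N(U,v)|}{\|v\|_a}\lesssim h\|U\|_{H^2}.\tag{6}$$
The middle inequality follows from $a(\rho,v)=-\mathcal N(U,v)$ on $W$. For the first, solve $(1-\Delta)z=\rho$. The continuous linear interpolant $z_I$ satisfies $a(z_I,\rho)=0$. Hence
$$\|\rho\|^2=a(z-z_I,\rho)-\mathcal N(z,\rho)\lesssim h\|\rho\|\,\|\rho\|_a.$$

We measure initial errors by
$$\|g\|_-=\sup_{w\in W}\frac{(g,w)}{\|w\|_a}=\|\mathcal A^{-1/2}\mathsf Pg\|.$$
Then $\|g\|_-\le\|g\|$, and $\|g\|_-\lesssim h\|g\|$ if $\Pi g=0$.

Now let $U(t)=e^{t(\Delta-1)}\varphi$ and $\vartheta=e^{-t}H_tv-\mathcal GU$. Since $(1-\Delta)U=-U_t$,
$$\vartheta_t+\mathcal A\vartheta=-\mathsf P\rho_t,\qquad\vartheta(0)=\mathsf P(v-\varphi)-\mathsf P\rho(0).\tag{7}$$
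Duhamel's formula and $\|\mathcal A^{1/2}e^{-\mathcal A}\|\le1$ yield
$$\|H_1v-e^\Delta\varphi\|\lesssim\|v-\varphi\|_-+\sup_{t\le1}\big(\|\rho\|+\|\rho_t\|\big).\tag{8}$$

### B.3 A linear network of order two

From now on, $H_t$ denotes the flow of the Crouzeix–Raviart space, which consists of the piecewise linears continuous at face midpoints. Put $\Lambda=|\log h|$.

**Lemma B.2.** For $0<t\le3$,
$$\|H_tv-e^{t\Delta}\varphi\|_\infty\lesssim t^{-3/2}\big(\|v-\varphi\|_-+h^2\Lambda\|\varphi\|_{C^6}\big).$$

*Proof.* Fix $x_0$ in a cell. Let $d$ be the linear function on that cell, extended by zero, that represents evaluation of linears at $x_0$. Then $\|d\|_\infty\lesssim h^{-2}$. Put $G=(1-\Delta)^{-1}d$. Splitting its Fourier series at frequency $1/h$ gives
$$\|G\|\lesssim1,\qquad\|G\|_{H^1}\lesssim\Lambda^{1/2},\qquad\|G\|_{H^2}\lesssim h^{-1}.$$

Let $\omega=(\operatorname{dist}(\cdot,x_0)^2+h^2)^{1/2}$, so that $\|\omega^{-1}\|\lesssim\Lambda^{1/2}$. Choose finitely many smooth functions $\xi_i$ with bounded $C^2$ norms and with $\sum\xi_i^2$ comparable to $\operatorname{dist}(\cdot,x_0)^2$. Elliptic regularity for $\xi_iG$ gives $\|\xi_i\nabla^2G\|\lesssim\|\xi_id\|+\|G\|_{H^1}$. Thus $\|\omega\nabla^2G\|\lesssim\Lambda^{1/2}$.

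Let $\psi=G_I-\mathcal GG$ and $X=\|\omega\nabla_h\psi\|$. By (6), $\|\psi\|\lesssim h$. Let $\chi\in W$ have the same midpoint values as $\omega^2\psi$. If $\omega_P$ is the value of $\omega$ at the centroid of $P$, then on $P$
$$|\nabla\chi-\omega_P^2\nabla\psi|\lesssim\omega_P\max_P|\psi| .$$
Hence $X^2\lesssim|a(\psi,\chi)|+hX+h^2$ and $\|\omega^{-1}\nabla_h\chi\|\lesssim X+h$. By interpolation and (5),
$$|a(\psi,\chi)|=|a(G_I-G,\chi)+\mathcal N(G,\chi)|\lesssim h\Lambda^{1/2}(X+h).$$
So $X\lesssim h\Lambda^{1/2}$. The error $e=G-\mathcal GG$ therefore satisfies $\|\omega\nabla_he\|\lesssim h\Lambda^{1/2}$ and $\|e\|\lesssim h$.

For smooth $U$ we have $a(U_I,e)=0$, and so
$$(\rho,d)=-((1-\Delta)U,e)=\mathcal N(U,e)-a(U-U_I,e).$$
By (5) and the weighted Cauchy–Schwarz inequality, this is $\mathcal O(h^2\Lambda\|U\|_{C^2})$. Also $(U,d)=U(x_0)+\mathcal O(h^2\|U\|_{C^2})$. Therefore $\|\rho\|_\infty\lesssim h^2\Lambda\|U\|_{C^2}$.

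Finally, $|\vartheta(x_0)|=|(\mathcal GG,\mathcal A\vartheta)|\lesssim\|\mathcal A\vartheta\|$. Apply $\mathcal A$ to Duhamel's formula for (7) and integrate by parts in time:
$$\|\mathcal A\vartheta(t)\|\lesssim t^{-3/2}\|v-\varphi\|_-+t^{-1}\|\rho(0)\|+\sup_{[0,3]}\big(\|\rho_t\|+\|\rho_{tt}\|\big).$$
Estimate (6), applied to $U$, $U_t$ and $U_{tt}$, completes the proof. ∎

Since $\|\Pi T_0-T_0\|_-\lesssim h^2\|T_0\|_{C^1}$, the rule $u\mapsto\Pi H_1u$ has maximum error $\mathcal O(h^2\Lambda\|T_0\|_{C^6})$.

In the midpoint basis the mass matrix is diagonal, and the stiffness matrix of a cell is a smooth function of its side lengths that respects permutations of the sides. So $\mathsf P$, an explicit Euler step and the final average are differentiable unoriented operations.

We have $\|\mathcal A\|\lesssim h^{-2}$. Euler steps of size at most $h^8$ thus approximate $H_1u$ within $\mathcal O(h^4\|u\|)$ in $L^2$, and within $\mathcal O(h^3\|u\|)$ in $L^\infty$. Together with Appendix A, this proves Theorem 4.1(i), and (ii) for $q=\infty$.

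### B.4 A nonsmooth network of order $2+1/q$

Fix $2\le q<\infty$ and a small $\beta>0$. Set
$$\gamma=h^\beta,\qquad m=\lceil3/\beta\rceil+1,\qquad\eta=h^{1-5\beta}.$$
Until Step 6, let $u=\Pi T_0$ with $\|T_0\|_{C^k}\le1$, where $k$ is large in terms of $m$.

**Step 1: probes.** Polynomial extrapolation provides fixed numbers $c_j,c_j'$ such that, for smooth $g$,
$$g(0)=\sum_{j=1}^mc_jg(j\gamma)+\mathcal O(h^3),\qquad g'(0)=\gamma^{-1}\sum_{j=1}^mc_j'g(j\gamma)+\mathcal O(h^3).\tag{9}$$
Put $\mathsf D=\gamma^{-1}\sum_jc_j'H_{j\gamma}$. For each $t\in h\mathbb Z\cap[0,2]$, define three piecewise linear *probes*:
$$\lambda_1=\sum_jc_jH_{t+j\gamma}u,\qquad\lambda_2=\mathsf D\lambda_1,\qquad\lambda_3=\mathsf D(\lambda_1^2).$$
Their *targets* are $T(t)$, $\Delta T(t)$ and $\Delta(T(t)^2)$.

By Lemma B.2 and (9), the maximum error of $\lambda_1$ is $\mathcal O(\gamma^{-3/2}h^2\Lambda)$. A second application gives $\mathcal O(\gamma^{-4}h^2\Lambda)$ for $\lambda_2$ and $\lambda_3$. Compare with the linear interpolant and use the inverse inequality. For small $h$, the gradient of each probe is everywhere within $\eta$ of the gradient of its target.

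**Step 2: orienting faces.** Call $f$ *resolved* if some probe has $|\partial_\tau\lambda|>2\eta$ on both sides of $f$. Take the first such probe in a fixed list. Let $\tau_P$ and $\tau_N$ be the unit tangents along which it increases in $P$ and in $N$.

Let $W_*$ be the space of piecewise quadratics whose jumps have zero mean on all faces, and which satisfy
$$\partial_{\tau_P}w_P(m_f)=\partial_{\tau_N}w_N(m_f)\quad\text{on resolved faces}.$$
Write $H_t^*$ for its flow. By Step 1, both $\tau_P$ and $\tau_N$ point where the target increases at $m_f$, so they coincide. Thus $W_*$ contains the continuous piecewise quadratics, and on resolved faces its jumps are orthogonal to linear functions.

**Step 3: the unresolved faces.** Choose a cell $P_f$ adjacent to each face, and define the seminorm
$$E(U)^2=\sum_{f\text{ unresolved}}\|\partial_\tau\partial_nU\|_{P_f}^2 .$$
We claim that
$$E(T(t))+E(T_t(t))\lesssim h^{1/2-4\beta},\qquad0\le t\le1.\tag{10}$$

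At the midpoint of an unresolved face, every target has tangential derivative at most $3\eta$ in absolute value. Since $h\le\eta$, the tangential derivatives of $T$, $\Delta T$ and $\Delta(T^2)$ are $\mathcal O(\eta)$ on all of $P_f$, for all $t\in[0,2]$. Differentiate the identity
$$|\nabla T|^2=\tfrac12\Delta(T^2)-T\Delta T$$
along $\tau$. This gives $\partial_nT\,\partial_\tau\partial_nT=\mathcal O(\eta)$. Hence $(|\nabla T|+\eta)|\partial_\tau\partial_nT|\lesssim\eta$ on $P_f$, and
$$E(T)^2\lesssim\eta\int_\Omega\frac{|\nabla^2T|}{|\nabla T|+\eta}.\tag{11}$$

To bound the integral, restrict a first derivative $g$ of $T$ to a line parallel to an axis. Divide the line into intervals of length $\eta^{1/m}$. On each, $g$ and $g'$ are within $\mathcal O(\eta)$ of $\phi$ and $\phi'$, where $\phi$ is a Taylor polynomial of degree $m$. Since $\phi$ is bounded and has at most $m$ monotone pieces, the integral over that interval satisfies
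$$\int\frac{|g'|}{|g|+\eta}\lesssim\int\Big(1+\frac{|\phi'|}{|\phi|+\eta}\Big)\lesssim\Lambda .$$
By Fubini's theorem, the integral in (11) is $\mathcal O(\eta^{-1/m}\Lambda)$. Thus $E(T(t))\lesssim h^{1/2-3\beta}$ on $[0,2]$. Applying the second formula in (9) in the time variable gives the bound for $T_t$, and proves (10).

**Step 4: the error.** Expand $\partial_nU$ along a face about its midpoint. For $v\in W_*$, the constant term does not contribute to $\mathcal N(U,v)$, and the linear term contributes only on unresolved faces. The second estimate in (5) gives
$$|\mathcal N(U,v)|\lesssim\big(hE(U)+h^2\|U\|_{C^3}\big)\|v\|_a .$$
Using quadratic interpolation in (6), we obtain $\|\rho\|\lesssim h^2E(U)+h^3\|U\|_{C^3}$.

Start the flow from $v=u+\lambda_1-\Pi\lambda_1$, with $\lambda_1$ taken at $t=0$. Then $v-T_0=(1-\Pi)(\lambda_1-T_0)$, so $\|v-T_0\|_-\lesssim h^{3-2\beta}$. By (8) and (10),
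$$\|\Pi H_1^*v-\Pi T(1)\|\lesssim h^{5/2-4\beta}.$$

Define $y(u)$ by clipping each value of $\Pi H_1^*v$ to the interval of radius $h^{2-\beta}$ around the corresponding value of $\Pi H_1u$. By Lemma B.2, this interval contains the exact average. Clipping therefore cannot increase the error, and leaves a maximum error of at most $2h^{2-\beta}$. Hölder's inequality gives
$$\|y(u)-\Pi T(1)\|_q\le\epsilon_h:=Ch^{2+1/q-4\beta}.\tag{12}$$

**Step 5: the rule is unoriented.** The formulas above define $y(u)$ for every $u$. We check that they produce class functions on any union of two inputs.

Products, cellwise projections and the cellwise operator representing $a$ commute with isometries, so they preserve class functions.

Each of our two Galerkin spaces is cut out of the piecewise linears or quadratics by constraints $C_iw=0$. It is therefore the kernel of the self-adjoint operator $J$ defined by $(Jw,v)=\sum_i(C_iw)(C_iv)$. Face means are unchanged by matchings. Hence $J$ preserves class functions in the Crouzeix–Raviart case.

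On the finite union, $\mathsf P$ is the cellwise projection followed by a polynomial in $J$, and $e^{-t\mathcal A}$ is a polynomial in $\mathcal A$. So $H_t$ preserves class functions, and the probes are class functions.

Matchings consequently preserve resolved faces, the selected probes and each cell's own direction $\tau_P$. The same argument now applies to $W_*$. Thus $y(u)$ is a class function.

**Step 6: unknown amplitude.** For $M\in2^{\mathbb Z}$, put $y_M=My(u/M)$. If $u=0$, return zero. Otherwise, among those $M$ at least as large as the mean of $|u|$, choose the smallest such that
$$\|y_M-y_{M'}\|_q\le2M'\epsilon_h\quad\text{for all dyadic }M'\ge M.$$
Return $y_M$, or zero if there is no such $M$.

Let $M_*$ be the least power of two with $M_*\ge\|T_0\|_{C^k}$. By (12), $M_*$ passes the test. The selected $M$ is therefore at most $M_*$, and its error is at most $3M_*\epsilon_h\le6\epsilon_h\|T_0\|_{C^k}$.

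Taking the mean over each mesh is the projection onto the kernel of the dual graph Laplacian, weighted by cell areas. It is a polynomial in that Laplacian, so it preserves class functions. Two inputs related by a matching therefore select the same $M$.

Lemma B.1 shows that the final rule is an unoriented network. Since $\beta$ is arbitrary, Theorem 4.1(ii) follows. ∎

## C Two-cell training gives every order

**Proof sketch**

1. We construct the encoder and decoder.
2. We pass from finitely many samples to all two-cell graphs.
3. We sum the resulting inequalities over the faces and obtain a contraction for each Euler stage.

### C.1 Encoder and decoder

Call a linear operator *local* if its output on a cell depends only on the input and the mesh within distance $\mathcal O(h)$, and is bounded by a constant times the maximum of the input there. For operators between spaces of piecewise polynomials of bounded degree, locality is preserved by products and adjoints, and implies boundedness in $L^2$. On the torus, polynomial identities are understood locally.

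**Lemma C.1.** There is a local map $R$ from piecewise constants to piecewise polynomials of degree at most $r$, and a local self-adjoint operator $B$ on piecewise constants, such that
$$\Pi R=I,\qquad R\Pi\phi=\phi,\qquad BR^*\phi=\Pi\phi,\qquad cI\le B\le CI$$
for all polynomials $\phi$ of degree at most $r$. The construction commutes with rigid motions.

*Proof.* The $K$-patch of $P$ consists of the cells meeting the disc of radius $Kh$ about its centroid. For small $h$ it contains a disc $\mathbb B\subset\Omega$ of radius $Kh/4$. If $\max_{\mathbb B}|\phi|=1$, then $|\nabla\phi|\lesssim(Kh)^{-1}$ on the patch, with a constant independent of $K$. So $|\phi-\Pi\phi|\lesssim1/K$ there.

Fix $K$ large. The polynomial $F_Pu$ whose cell averages best fit $u$, in $L^2$ on the patch, is then unique and depends locally on $u$. It reproduces polynomial data. Put
$$Ru|_P=F_Pu+u_P-(\Pi F_Pu)_P .$$
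The first two identities follow. The operator $M=R^*R$ satisfies $I\le M\le CI$ and $M\Pi\phi=R^*\phi$.

Next take a $K'$-patch and its disc $\mathbb B$, with $\phi$ normalised as before. Let $\chi\ge0$ be a rescaled smooth cutoff that equals one on $\frac14\mathbb B$ and is supported in $\frac12\mathbb B$. Since $R$ is local and exact on constants, $|R\Pi(\chi\phi)-\chi\phi|\lesssim1/K'$. For large $K'$, this difference is supported in $\mathbb B$. Hence
$$(R^*\phi,\Pi(\chi\phi))=(\phi,R\Pi(\chi\phi))\ge(c-C/K')\,|\mathbb B|,$$
with $c,C$ independent of $K'$.

Fix $K'$ large. By Cauchy–Schwarz, the $L^2$ norm of $R^*\phi$ on the patch is at least a constant times $|\mathbb B|^{1/2}$. Define $(Fv)_P$ as the average on $P$ of the polynomial $\phi$ for which $R^*\phi$ best fits $v$ on this patch. Then $F$ is local and $FR^*\phi=\Pi\phi$.

Set
$$D=I-MF,\qquad B=F+F^*D+D^*D .$$
We have $DR^*\phi=0$, so $BR^*\phi=\Pi\phi$. Substituting $F=M^{-1}(I-D)$ gives
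$$B=M^{-1}+D^*(I-M^{-1})D .$$
Thus $B$ is self-adjoint and $B\ge M^{-1}\ge cI$. It is bounded because it is local. ∎

**Conservation.** We have $R1=R^*1=B1=1$. The contribution of an interior face to $BR^*\mathcal K_\theta Ru$ is supported within $\mathcal O(h)$ of that face, and has integral $a_\theta^f(Ru;1)=0$. It can thus be written as a balance of fluxes along a local spanning tree of the dual graph. Boundary faces add a flux through the boundary. This is local conservation.

**Depth.** After $\mathcal O(k)$ oriented concatenation layers, a cell knows the side lengths, temperatures, sources and left or right turns along all paths of length $k$. It can lay these triangles out in the plane and identify repeated cells by position. It therefore knows its $k$-hop neighbourhood up to a rigid motion. Cells within distance $\mathcal O(h)$ are within $\mathcal O(1)$ hops, so (3) has bounded depth.

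### C.2 A finite dataset

**Lemma C.2.** One can choose $\mathcal D_1,\mathcal D_2,\Theta$ so that $\min\mathcal L=0$, and so that $\mathcal L(\theta)\le\varepsilon\le1/12$ implies, on every face of every regular mesh,
$$a_\theta^f(w;w)\ge\tfrac1{24}|w|_f^2,\qquad |a^f_\theta(w;v)|\lesssim|w|_f|v|_f,\qquad |a_\theta^f(\phi;v)-b_f(\phi;v)|\lesssim\varepsilon|\phi|_f|v|_f .$$
Here $\phi$ is a polynomial as in the definition of $\mathcal D_1$.

*Proof.* Let $\{\cdot\}$ denote the mean of the available traces, and consider the interior penalty form
$$\frac13\int_{P\cup N}\nabla_hw\cdot\nabla_hv-\int_f\big(\{\partial_nw\}[v]+\{\partial_nv\}[w]\big)+\frac{\nu}{A_f}\int_f[w][v].$$
It equals $b_f(\phi;v)$ when $w=\phi$. By the inverse trace inequality, it is at least $\frac16|w|_f^2$ on the diagonal when $\nu$ is large.

For barycentric coordinates $\lambda_i$, the numbers $V_P\nabla\lambda_i\cdot\nabla\lambda_j$ are linear combinations of cotangents. Also $A_fn=-2V_P\nabla\lambda_i$ for the vertex $i$ opposite $f$. The form therefore equals $a^f_{\theta^*}$ for some $\theta^*$. Take $\Theta\ge|\theta^*|$.

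Up to similarity, the normalised samples form compact sets. The residuals $a_\theta-b=a_{\theta-\theta^*}$ lie in a space of continuous functions of some finite dimension $d$. Choose as $\mathcal D_1$ a set of $d$ samples maximising the absolute evaluation determinant of a basis. By Cramer's rule, the supremum of any residual is at most $d$ times its maximum on $\mathcal D_1$.

For $|\theta|\le\Theta+1$, the forms are uniformly bounded and equicontinuous. Choose as $\mathcal D_2$ a finite net that approximates every value $a_\theta^f(w;w)$ within $1/24$. Then every such value is at least $\frac16-\frac1{12}-\frac1{24}=\frac1{24}$. ∎

### C.3 Proof of the rollout bound

Put $|w|_h^2=\sum_f|w|_f^2$. Solving $-\Delta z=w$ and applying (2) gives $\|w\|^2\lesssim\|z\|_{H^2}|w|_h$. With the inverse inequality, this yields
$$\|e\|\lesssim|Re|_h\lesssim h^{-1}\|e\|\tag{13}$$
for piecewise constants $e$. On the torus, the first inequality requires zero mean. All errors below have zero mean there, by conservation.

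By linearity, assume that the norm of $T$ in Theorem 5.1 is at most one. Put $\eta=\varepsilon+h^r$.

**Consistency.** Let $Z$ be bounded in $C^{r+3}$ and vanish on $\partial\Omega$. Define
$$\varrho=R^*(\mathcal K_\theta R\Pi Z+\Delta Z)+B^{-1}(\Pi\Delta Z-BR^*\Delta Z).$$
On each face, let $\phi$ be the Taylor polynomial of $Z$ of degree $r$ at $m_f$. It vanishes on $f$ if $f$ is a boundary face. By Lemma C.1 and scaling,
$$|\phi|_f\lesssim h,\qquad|R\Pi Z-\phi|_f\lesssim h^{r+1},\qquad|b_f(Z-\phi;v)|\lesssim h^{r+1}|v|_f .$$
Lemma C.2 then gives $|a_\theta^f(R\Pi Z;v)-b_f(Z;v)|\lesssim h\eta|v|_f$.

Sum over the $\mathcal O(h^{-2})$ faces and use (2). The second term of $\varrho$ is $\mathcal O(h^{r+1})$ in $L^2$, by Lemma C.1 and Taylor's formula. Hence
$$|(\varrho,v)|\lesssim\eta\,|Rv|_h\tag{14}$$
for every piecewise constant $v$. On the torus, $(\varrho,1)=0$, so the mean of $v$ may be removed before using (13).

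**One stage.** Let $Z^+=Z+\Delta t(\Delta Z+S)$, $e=u-\Pi Z$ and $e^+=\mathcal E(u)-\Pi Z^+$. Then
$$e^+=e-\Delta t\,Bg,\qquad g=R^*\mathcal K_\theta Re+\varrho .$$
Lemma C.2, (13) and (14) give
$$(g,e)\ge\tfrac1{24}|Re|_h^2-C\eta|Re|_h,\qquad\|g\|\lesssim h^{-1}(|Re|_h+\eta).$$

The norm $\|e\|_*^2=(B^{-1}e,e)$ is uniformly equivalent to the $L^2$ norm. For $\Delta t\le ch^2$ with $c$ small, Young's inequality and (13) yield
$$\|e^+\|_*^2=\|e\|_*^2-2\Delta t(g,e)+\Delta t^2(Bg,g)\le(1-c_1\Delta t)\|e\|_*^2+C\Delta t\,\eta^2.\tag{15}$$

**One step.** Put $Z_j=(1+\Delta t\,\partial_t)^jT$, evaluated at time $n\Delta t$. These functions vanish on $\partial\Omega$. Since $S$ does not depend on time, $Z_{j+1}=Z_j^+$. So (15) applies at every stage.

The weights in (3) satisfy
$$\mu_j\ge0,\qquad\sum_j\mu_j=1,\qquad\mu_0\le\tfrac12,\qquad\sum_j\mu_j(1+z)^j=\sum_{i=0}^s\frac{z^i}{i!}.$$
In particular, $\sum_j\mu_jZ_j=T((n+1)\Delta t)+\mathcal O(\Delta t^{s+1})$.

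Write $e^n=u^n-\Pi T(n\Delta t)$. Convexity of $\|\cdot\|_*^2$, followed by Young's inequality for this remainder, gives
$$\|e^{n+1}\|_*^2\le\big(1-\tfrac14c_1\Delta t\big)\|e^n\|_*^2+C\Delta t\,(\eta^2+\Delta t^{2s}).$$
Since $e^0=0$, summing the geometric series proves Theorem 5.1. ∎
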